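\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}[1]{\mathcal{R}_{#1}^{p}}
\newcommand{\Fun}[1]{\mathcal{F}_{#1}^{p}}
\newcommand{\fd}{f^\delta}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{The Range of Monotone Convergence in Derivative Free Regularization on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pontow and Scherzer approximate total variation and Sobolev regularization by double integrals of $p$-th powers of difference quotients. We study how far their convergence theorem can be improved to monotone convergence when the domain in $\R^N$ is bounded and convex and the kernels are dilates of one kernel. Monotonicity holds for all even kernels that decrease along rays if and only if $N\le2$, or $N=3$ and $p\ge3/2$, or $N=4$ and $p\in\{2\}\cup[3,\infty)$. In every other case we construct a non-radial kernel for which the energies of a generic Sobolev function drop infinitely often. For $N\ge5$ and $p\ge400$ the same happens for the characteristic function of the ball. The positive results rest on a one-dimensional inequality for difference quotients.
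\end{abstract}

\section{Introduction}

Let $\fd$ be a noisy image on $\Omega\subset\R^N$ and let $\alpha>0$. The denoising method of \cite{ROF} minimizes $\frac12\|f-\fd\|_2^2+\alpha|Df|$, where $|Df|$ is the total variation. Pontow and Scherzer \cite{PS} (see also \cite{AK}) minimize instead, for $1\le p<\infty$,
\[
\Fun{n}(f):=\frac12\|f-\fd\|_2^2+\alpha\Reg{n}(f),\qquad
\Reg{n}(f):=\int_\Omega\int_\Omega\frac{|f(x)-f(y)|^p}{|x-y|^p}\,\varphi_n(x-y)\,dx\,dy .
\]
We have absorbed their normalizing constant into $\alpha$. Building on Bourgain, Brezis and Mironescu \cite{BBM}, D\'avila \cite{Dav} and Ponce \cite{Pon}, they show for radially decreasing approximate identities $\varphi_n$ that $\Fun{n}$ $\Gamma$-converges to the total variation ($p=1$) or Sobolev ($p>1$) denoising functional.

All explicit schemes in \cite{PS} use dilates
\begin{equation}\label{eq:dil}
\varphi_n(x)=n^N\varphi(nx),
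\end{equation}
where $\varphi$ is the normalized characteristic function of an interval, a disc or a square. The last kernel is not radial, but all three are nonincreasing along every ray from the origin. The authors also compute how the energies of the Haar functions depend on $n$. For the first nonconstant one they find $2\ln2,2,2,\dots$ This suggests asking whether their theorem can be improved to \emph{monotone} convergence, that is, whether
\begin{equation}\label{eq:mono}
\Reg{n}(f)\le\Reg{m}(f)\qquad\text{for all measurable } f \text{ and all } 0<n\le m .
\end{equation}
If so, shrinking the kernel can only raise the minimal value, and the increase controls the distance between the minimizers.

Weaker forms of \eqref{eq:mono} are standard tools. On a convex domain it holds by Jensen's inequality when $m/n$ is an integer, an argument used for instance by Gobbino \cite{Gob}. Lemma~2 of \cite{BBM} turns the case $m/n=2$ into a comparison between radially decreasing kernels, at the price of a constant that depends on the dimension. Esedo\={g}lu and Otto \cite{EO} prove an approximate monotonicity for Gaussian perimeter energies, with a factor that tends to one as $m/n\to\infty$. Chambolle, Novaga and Pagliari \cite{CNP} analyze the gap between such energies and their limit for even kernels, by slicing. We know of no earlier work that determines when \eqref{eq:mono} itself is true.

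We show that, on a bounded convex domain, \eqref{eq:mono} holds for all even kernels that decrease along rays if and only if
\begin{equation}\label{eq:range}
N\le2,\qquad\text{or}\quad N=3\text{ and }p\ge\tfrac32,\qquad\text{or}\quad N=4\text{ and }p\in\{2\}\cup[3,\infty)
\end{equation}
(Theorems \ref{th:pos} and \ref{th:cone}). So the improvement is available for every explicit kernel in \cite{PS}. For the total variation it breaks down in this class from dimension three on, and in dimension four the admissible exponents do not form an interval. Outside \eqref{eq:range}, a suitable kernel makes the energies of a generic $f\in W^{1,p}(\Omega)$ drop infinitely often.

These counterexamples use non-radial kernels. For $N\ge5$ and $p\ge400$ we show that the characteristic function of the ball is a counterexample too (Theorem \ref{th:ball}). Hence for such $p$ the critical dimension is four also in the radial class, for which the theory of \cite{PS} is formulated. For $p<400$ we do not decide whether all radially decreasing kernels satisfy \eqref{eq:mono} outside the range \eqref{eq:range}.

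\bigskip\textbf{Notations.}
The set $\Omega\subset\R^N$ is nonempty, open, bounded and convex, and $1\le p<\infty$. Functions are real valued. A \emph{kernel} is an even Borel function $\varphi\ge0$ on $\R^N$ with integral one. It is \emph{ray decreasing} if $r\mapsto\varphi(r\sigma)$ is nonincreasing on $(0,\infty)$ for every $\sigma\in S^{N-1}$. We define $\varphi_n$ by \eqref{eq:dil} for all real $n>0$. Surface measure on $S^{N-1}$ is written $d\sigma$. We put $\Phi(t):=|t|^p$, with the convention $\Phi'(0)=0$ if $p=1$, and
\[
a_p:=\begin{cases}2p&\text{if }1\le p\le2,\\ 3&\text{if }2<p<3,\\ 4&\text{if }p\ge3.\end{cases}
\]
Then \eqref{eq:range} is the condition $N\le a_p$. For a function $f$ on $\Omega$ and $a,r>0$ let
\[
M_\sigma(r):=\int_{\Omega\cap(\Omega-r\sigma)}\Big|\frac{f(x+r\sigma)-f(x)}{r}\Big|^p dx,\qquad
A_{a,\sigma}(r):=\frac{a}{r^a}\int_0^r s^{a-1}M_\sigma(s)\,ds .
\]
In polar coordinates,
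\begin{equation}\label{eq:polar}
\Reg{n}(f)=\int_{S^{N-1}}\int_0^\infty M_\sigma(r/n)\,\varphi(r\sigma)\,r^{N-1}\,dr\,d\sigma .
\end{equation}
The energies of the truncations $\max(-k,\min(f,k))$ increase to the energy of $f$ as $k\to\infty$. Inequalities such as \eqref{eq:mono} therefore need only be proved for bounded $f$.

\section{Variational Analysis}

The numbers $a_p$ come from the following pointwise inequality.

\begin{lemma}\label{le:point}
Let $0<a\le a_p$. For all $d,v\in\R$,
\begin{equation}\label{eq:point}
a\Big(\frac{\Phi(d+v)+\Phi(d-v)}2-\Phi(d)\Big)\le v\big(\Phi'(d+v)-\Phi'(d-v)\big).
\end{equation}
\end{lemma}

\begin{proof}
Denote the bracket on the left by $h(v)$. It is nonnegative, so we may take $a=a_p$. Both sides are even in $v$, so let $v\ge0$. For $p>1$ the claim reads $ah(v)\le2vh'(v)$.

Let $1\le p\le2$. Both sides are also even in $d$, so let $d\ge0$. Since $t\Phi'(t)=p\Phi(t)$, the right side minus the left side equals
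\[
d\,\big(2\Phi'(d)-\Phi'(d+v)-\Phi'(d-v)\big).
\]
The function $\Phi'$ is concave on $[0,\infty)$, which settles the case $v\le d$. It vanishes at $0$ and hence is subadditive there. For $v>d$ this gives $\Phi'(v+d)\le\Phi'(v-d)+2\Phi'(d)$, which is the claim because $\Phi'$ is odd.

Let $p\ge3$. Then $\Phi''$ is convex, so $h''$ is even and convex, and thus nondecreasing on $[0,\infty)$. Therefore $h'$ is convex on $[0,\infty)$. Since $h(0)=h'(0)=0$, we get $h(v)\le\frac12vh'(v)$.

Let $2<p<3$. With a constant $c_p>0$,
\[
|t|^p=c_p\int_0^\infty\big((t-b)_+^2+(-t-b)_+^2\big)\,b^{p-3}\,db .
\]
Validity of \eqref{eq:point} for all $d,v$ is preserved under translations, reflections and positive superpositions of $\Phi$. So it suffices to check it for $t_+^2$ in place of $\Phi$, with $a=3$ and $d\in\R$. If $d\le0$, then $h=\frac12(v+d)_+^2$ and $2vh'=2v(v+d)_+\ge4h$. If $v\le d$, then $h=v^2$ and $2vh'=4h$. If $0<d<v$, then $h=\frac12(v+d)^2-d^2$ and
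\[
2vh'-3h=\tfrac12(v-d)^2+d^2\ge0 . \qedhere
\]
\end{proof}

The next inequality is the core of the paper. For $a=2$ it is the familiar estimate $W(r)\le\frac2r\int_0^rW$ for the subadditive function $W(r)=rM(r)$, so the point is to get beyond $a=2$. As in the classical proof of Hardy's inequality \cite{HLP}, we differentiate a convex function of a running mean. We do so from both ends of an interval and then add the results.

\begin{proposition}\label{pr:1d}
Let $0<a\le a_p$, let $u\in L^p(0,L)$, and put
\[
M(r):=\int_0^{L-r}\Big|\frac{u(x+r)-u(x)}r\Big|^pdx
\]
for $0<r<L$, and $M(r):=0$ for $r\ge L$. Then for all $r>0$
\begin{equation}\label{eq:1d}
r^aM(r)\le a\int_0^rs^{a-1}M(s)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Let $r<L$, and assume first that $u\in C^1([0,L])$. For $x<y$ write $s=y-x$, let $\bar u$ be the mean of $u$ over $[x,y]$, and define
\[
P(x,y):=\frac{2(u(y)-\bar u)}s,\qquad Q(x,y):=\frac{2(\bar u-u(x))}s .
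\]
These functions are bounded. We have $P=D+V$ and $Q=D-V$, where
\[
D:=\frac{u(y)-u(x)}s,\qquad V:=\frac{P-Q}2 .
\]
From $\partial_y\bar u=P/2$ and $\partial_x\bar u=Q/2$ we obtain
\[
\partial_yQ=\partial_xP=\frac{2V}s .
\]
Fix $x$ and let $\rho=\min(r,L-x)$. The chain rule, which for $p=1$ holds almost everywhere, gives
\[
\rho^a\,\Phi(Q(x,x+\rho))=\int_0^\rho s^{a-1}\big[a\Phi(Q)+2V\Phi'(Q)\big](x,x+s)\,ds .
\]
We integrate over $x\in(0,L)$ and discard on the left the nonnegative contribution of $x>L-r$. With $Z:=\{(x,y):0<x<y<L,\ y-x<r\}$ this yields
\[
r^a\int_0^{L-r}\Phi(Q(x,x+r))\,dx\le\iint_Zs^{a-1}\big[a\Phi(Q)+2V\Phi'(Q)\big]\,dx\,dy .
\]
Fixing $y$ and differentiating $s^a\Phi(P(y-s,y))$, we get in the same way
\[
r^a\int_0^{L-r}\Phi(P(x,x+r))\,dx\le\iint_Zs^{a-1}\big[a\Phi(P)-2V\Phi'(P)\big]\,dx\,dy .
\]
Take the mean of the two inequalities. By convexity of $\Phi$ the left side is at least $r^aM(r)$. By Lemma \ref{le:point} the integrand on the right satisfies
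\[
s^{a-1}\Big[a\,\frac{\Phi(P)+\Phi(Q)}2-V\big(\Phi'(P)-\Phi'(Q)\big)\Big]\le a\,s^{a-1}\Phi(D).
\]
This proves \eqref{eq:1d}.

For general $u$, apply the result on $[\tau,L-\tau]$ to a mollification of $u$ with radius $\tau$. By Jensen's inequality its function $M$ is pointwise at most that of $u$. Now let $\tau\to0$ and use Fatou's lemma on the left.
\end{proof}

\begin{theorem}\label{th:pos}
Let $N\le a_p$. Then \eqref{eq:mono} holds for every ray decreasing kernel and every bounded convex open set $\Omega\subset\R^N$.
\end{theorem}

\begin{proof}
Let $f$ be bounded and $0<a\le a_p$. Each line parallel to $\sigma$ meets $\Omega$ in an interval, possibly empty. Integrating \eqref{eq:1d} over these lines gives $M_\sigma\le A_{a,\sigma}$. The function $M_\sigma$ is continuous on $(0,\infty)$. So $A_{a,\sigma}$ is either identically infinite, or differentiable with derivative $\frac ar(M_\sigma-A_{a,\sigma})\le0$. Thus, in every dimension,
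\begin{equation}\label{eq:A}
A_{a,\sigma}\text{ is nonincreasing if }0<a\le a_p .
\end{equation}
For $t>0$ the set $\{r>0:\varphi(r\sigma)>t\}$ is empty or an interval starting at $0$. Its length $\rho(t,\sigma)$ is finite for almost all $(t,\sigma)$. By \eqref{eq:polar} and the layer cake formula,
\[
\Reg{n}(f)=\frac1N\iint_{\{\rho>0\}}\rho(t,\sigma)^N\,A_{N,\sigma}\Big(\frac{\rho(t,\sigma)}n\Big)\,dt\,d\sigma .
\]
This is nondecreasing in $n$ by \eqref{eq:A} with $a=N$.
\end{proof}

For any kernel, $\Reg{n}$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2(\Omega)$. As in \cite{PS}, for $\fd\in L^2(\Omega)$ the functional $\Fun{n}$ therefore has a unique minimizer $f_n\in L^2(\Omega)$. We write $E_n:=\Fun{n}(f_n)$.

\begin{corollary}\label{co:min}
Under the assumptions of Theorem \ref{th:pos},
\[
\tfrac12\|f_m-f_n\|_2^2\le E_m-E_n\qquad\text{for } n\le m .
\]
In particular, $\sum_j\|f_{n_{j+1}}-f_{n_j}\|_2^2\le\|\fd\|_2^2$ for every increasing sequence $(n_j)$.
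\end{corollary}

\begin{proof}
Theorem \ref{th:pos} and the strong convexity of $\Fun{n}$ give
\[
E_m\ge\Fun{n}(f_m)\ge E_n+\tfrac12\|f_m-f_n\|_2^2 .
\]
For the second assertion, sum and use $0\le E_n\le\Fun{n}(0)=\frac12\|\fd\|_2^2$.
\end{proof}

Proposition \ref{pr:1d} also applies to the fractional seminorms. Up to a multiplicative constant, the comparison below is known from the argument of \cite[Lemma~2]{BBM}.

\begin{corollary}
Let $1\le p\le4$, let $N$ be arbitrary, and let $\ell$ be the diameter of the convex set $\Omega$. For every measurable $f$, the function
\[
s\mapsto(1-s)\,\ell^{-p(1-s)}\int_\Omega\int_\Omega\frac{|f(x)-f(y)|^p}{|x-y|^{N+sp}}\,dx\,dy
\]
is nondecreasing on $(0,1)$.
\end{corollary}

\begin{proof}
We may take $f$ bounded. The expression equals $\frac1p\int A_{a,\sigma}(\ell)\,d\sigma$ with $a=p(1-s)<p\le a_p$. If $0<b<a$, then $r^{b-a}\chi_{(0,\ell)}(r)$ is nonincreasing. By the layer cake formula, $A_{b,\sigma}(\ell)$ is then a weighted mean of the values $A_{a,\sigma}(\rho)$ with $0<\rho\le\ell$. By \eqref{eq:A} it is at least $A_{a,\sigma}(\ell)$.
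\end{proof}

Theorem \ref{th:pos} does not cover the total variation in $\R^3$. There, monotonicity can still be obtained by a suitable choice of kernel.

\begin{proposition}
Let $N=3$ and let $\varphi$ be a multiple of $(1-|x|^2)_+^\beta$ with $\beta\ge\frac12$. Then \eqref{eq:mono} holds on bounded convex $\Omega$ for every $p\ge1$.
\end{proposition}

\begin{proof}
For $\beta>\frac12$ the kernel is a multiple of $\int_0^1(t-|x|^2)_+^{1/2}(1-t)^{\beta-3/2}\,dt$. So it suffices to treat $\beta=\frac12$. Let $f$ be bounded. The function $W(r):=rM_\sigma(r)$ is subadditive because $\Phi$ and $\Omega$ are convex. By \eqref{eq:polar} we have to show that
\[
J(\ve):=\int_0^1M_\sigma(\ve r)\,r^2\sqrt{1-r^2}\,dr=\ve^{-4}\int_0^\ve W(s)\,s\sqrt{\ve^2-s^2}\,ds
\]
is nonincreasing. Either $J\equiv\infty$, or $J$ is locally absolutely continuous. In the second case, differentiating and substituting $s=\ve\sin\theta$ gives
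\begin{align*}
-\ve^2J'(\ve)&=\int_0^{\pi/2}W(\ve\sin\theta)\sin3\theta\,d\theta\\
&=\int_0^{\pi/6}\big[W(\ve\sin\theta)+W(\ve\sin(\tfrac\pi3-\theta))-W(\ve\sin(\tfrac\pi3+\theta))\big]\sin3\theta\,d\theta .
\end{align*}
The bracket is nonnegative since $\sin\theta+\sin(\frac\pi3-\theta)=\sin(\frac\pi3+\theta)$.
\end{proof}

\begin{remark}
Convexity of $\Omega$ cannot simply be dropped. Take two balls at positive distance, let $f$ be the characteristic function of one of them, and let $\varphi$ be the normalized characteristic function of the unit ball. Then $\Reg{n}(f)$ is positive for small $n$ and zero for large $n$.
\end{remark}

\section{Counterexamples to Monotonicity}

We first construct functions of one variable that violate \eqref{eq:1d}. We then insert them into $\Omega$ as fine oscillations.

\subsection{The One-dimensional Case}

A \emph{profile} is a function $u(t)=ct+g(t)$ on $\R$, where $c\in\R$ and $g$ is smooth and periodic. Writing $\langle\cdot\rangle$ for the mean over a period in $t$, we put
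\[
\bar M(r):=\Big\langle\Big|\frac{u(t+r)-u(t)}r\Big|^p\Big\rangle,\qquad
\bar A(r):=a\int_0^1s^{a-1}\bar M(rs)\,ds .
\]
Both functions are bounded and continuous on $(0,\infty)$, and $r\bar A'(r)=a(\bar M-\bar A)(r)$.

\begin{lemma}\label{le:profile}
There is a profile with $\bar M(1)>\bar A(1)$ in each of the following cases:
\begin{enumerate}
\item $a>2p$;
\item $a=4$ and $2<p<3$;
\item $a>4$ and $p>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to find an example with $g$ bounded, measurable and periodic. Indeed, mollifying $g$ does not increase $\bar A(1)$, and it changes $\bar M(1)$ arbitrarily little.

For odd $k\in\N$ let $g_k$ be the characteristic function of $\bigcup_{j\in\mathbb Z}[\frac{2j}k,\frac{2j+1}k)$, and let $T(s):=\operatorname{dist}(s,2\mathbb Z)$. The difference $g_k(t+r)-g_k(t)$ takes each of the values $1$ and $-1$ on a fraction $T(kr)/2$ of a period, and vanishes elsewhere. We have $T(k)=1$, and $T(k\,\cdot)\to\frac12$ weakly$^*$ in $L^\infty(0,1)$ as $k\to\infty$.

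\begin{enumerate}
\item Take $u=g_k$. Then $\bar M(r)=T(kr)r^{-p}$. Hence $\bar M(1)=1$, while
\[
\bar A(1)\to\frac a{2(a-p)}<1 .
\]

\item Take $u(t)=t+\eta g_k(t)$ with $\eta>0$. Then $\bar M(r)=1+T(kr)h(\eta/r)$, where
\[
h(v):=\frac{|1+v|^p+|1-v|^p}2-1=\binom p2v^2+\binom p4v^4+O(v^6)\qquad(v\to0).
\]
At infinity $h(v)=O(v^p)$, and $p<4$. Consequently, as $\eta\to0$,
\begin{align*}
\lim_{k\to\infty}\big(\bar M(1)-\bar A(1)\big)&=h(\eta)-2\eta^4\int_\eta^\infty h(v)\,v^{-5}\,dv\\
&=-2\binom p4\eta^4\ln\frac1\eta+O(\eta^4).
\end{align*}
Since $\binom p4<0$ for $2<p<3$, this is positive for small $\eta$.

\item Take $u(t)=t+\eta\cos(\kappa t)$ with $\kappa>0$. The difference quotients of $\cos(\kappa t)$ are bounded by $\kappa$, and they have mean zero and mean square $(1-\cos\kappa r)/r^2$. For fixed $\kappa$ and $p$, Taylor's formula gives, uniformly in $r>0$,
\begin{equation}\label{eq:taylor}
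(\bar M-\bar A)(r)=\binom p2\eta^2\,\frac{G_a(\kappa r)}{r^2}+O(\eta^3),
\end{equation}
where
\begin{equation}\label{eq:G}
G_a(y):=1-\cos y-a\int_0^1s^{a-3}(1-\cos ys)\,ds .
\end{equation}
Along odd $k\to\infty$ we have $G_a(k\pi)\to2-\frac a{a-2}>0$. Choose $\kappa=k\pi$ with $k$ large and odd, and then $\eta$ small. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
If a profile is restricted to $(0,L)$, then $M/L\to\bar M$ boundedly as $L\to\infty$. So the range $a\le a_p$ in Proposition \ref{pr:1d} is optimal among real $a$ for $p\le2$ and for $p\ge3$. For $2<p<3$ we claim only that $3$ is the largest admissible integer.
\end{remark}

\subsection{The Higher-dimensional Case}

Let $\Sigma=-\Sigma$ be a nonempty open subset of $S^{N-1}$. Let $\varphi^\Sigma$ be the normalized characteristic function of $\{r\sigma:0<r<1,\ \sigma\in\Sigma\}$. This is a ray decreasing kernel. From now on $a=N$ in the definition of $\bar A$.

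\begin{lemma}\label{le:transfer}
Let $\varphi=\varphi^\Sigma$, and suppose that some profile satisfies
\begin{equation}\label{eq:crit}
\int_\Sigma|\sigma_1|^p\,(\bar M-\bar A)(|\sigma_1|)\,d\sigma>0 .
\end{equation}
Then for all $f$ in a dense $G_\delta$ subset of $W^{1,p}(\Omega)$,
\begin{equation}\label{eq:drop}
\Reg{n+1}(f)<\Reg{n}(f)\qquad\text{for infinitely many }n\in\N .
\end{equation}
\end{lemma}

\begin{proof}
Let $u(t)=ct+g(t)$ be the profile. For $\lambda>0$ put
\[
e(\lambda):=\int_{\R^N}\varphi(z)\Big\langle\Big|\frac{u(t+\lambda z_1)-u(t)}{\lambda|z|}\Big|^p\Big\rangle dz
=\frac1{|\Sigma|}\int_\Sigma|\sigma_1|^p\,\bar A(\lambda|\sigma_1|)\,d\sigma .
\]
By \eqref{eq:crit} we have $e'(1)>0$. Fix a rational $\ve\in(0,1)$ with $e(\ve)<e(1)$.

Since $\Omega$ is convex, Jensen's inequality along segments gives $\Reg{n}(f)\le\|\nabla f\|_p^p$. So $(\Reg{n})^{1/p}$ is a continuous seminorm on $W^{1,p}(\Omega)$, and the sets
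\[
U_k:=\{f\in W^{1,p}(\Omega):\Reg{j+1}(f)<\Reg{j}(f)\text{ for some integer }j\ge k\}
\]
are open. By Baire's theorem it remains to show that each $U_k$ is dense.

Restrictions of functions $w\in C^1(\R^N)$ are dense in $W^{1,p}(\Omega)$. This remains true if we require $\nabla w=(c,0,\dots,0)$ on some ball $B\Subset\Omega$. Indeed, a cutoff at scale $\rho$ around a point $x_0\in\Omega$ joins $w$ to $w(x_0)+c(x-x_0)_1$, with gradients that stay bounded as $\rho\to0$.

Fix such a $w$ and $\tau>0$. Shrink $B$ so that $\|g'\|_\infty|B|^{1/p}<\tau$, and put $\Lambda:=\|\nabla w\|_{L^\infty(\Omega)}+\|g'\|_\infty+1$. Choose a concentric ball $B'\Subset B$ such that
\begin{equation}\label{eq:balls}
|B'|\,\big(e(1)-e(\ve)\big)>\Lambda^p\,|B\setminus B'| .
\end{equation}
Let $\zeta\in C_c^\infty(B)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B'$, and define
\[
v_n(x):=w(x)+\frac1n\,\zeta(x)\,g(nx_1).
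\]
For large $n$ the function $v_n$ is $\Lambda$-Lipschitz on $\Omega$, and $\|v_n-w\|_{W^{1,p}}<\tau$. For $\lambda\in\{1,\ve\}$,
\[
\Reg{n/\lambda}(v_n)=\int_\Omega\int_{\{z:\,x+\lambda z/n\in\Omega\}}\varphi(z)\Big|\frac{v_n(x+\lambda z/n)-v_n(x)}{\lambda|z|/n}\Big|^pdz\,dx .
\]
The inner integral lies in $[0,\Lambda^p]$. For $x\in\Omega\setminus\bar B$ it converges to $\int\varphi(z)\,|\nabla w(x)\cdot z|^p|z|^{-p}\,dz$, which does not depend on $\lambda$. For $x\in B'$ at distance more than $1/n$ from $\partial B'$, it is a fixed periodic function of $nx_1$ with mean $e(\lambda)$. Hence
\[
\liminf_{n\to\infty}\big(\Reg{n}(v_n)-\Reg{n/\ve}(v_n)\big)\ge|B'|\big(e(1)-e(\ve)\big)-\Lambda^p|B\setminus B'|,
\]
which is positive by \eqref{eq:balls}. Take a large integer $n\ge k$ for which $n/\ve$ is an integer. Then $\Reg{j+1}(v_n)<\Reg{j}(v_n)$ for some integer $j$ with $n\le j<n/\ve$. Thus $v_n\in U_k$.
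\end{proof}

\begin{theorem}\label{th:cone}
Let $N>a_p$. Then there is a ray decreasing kernel such that, on every nonempty bounded convex open set $\Omega\subset\R^N$, \eqref{eq:drop} holds for all $f$ in a dense $G_\delta$ subset of $W^{1,p}(\Omega)$. Hence \eqref{eq:range} is necessary and sufficient for \eqref{eq:mono} to hold for all ray decreasing kernels.
\end{theorem}

\begin{proof}
If $p\le2$, the first case of Lemma \ref{le:profile} applies with $a=N$. If $p>2$, then either $N=4$ and $p<3$, or $N\ge5$, and the second or third case applies. By continuity, the resulting profile has $\bar M>\bar A$ on some interval $(1-\theta,1]$ with $0<\theta<1$. So \eqref{eq:crit} holds for $\Sigma=\{\sigma:|\sigma_1|>1-\theta\}$, and Lemma \ref{le:transfer} gives the first assertion. Sufficiency is Theorem \ref{th:pos}.
\end{proof}

The kernel just constructed lives on a narrow double cone. For large $p$ the weight $|\sigma_1|^p$ in \eqref{eq:crit} concentrates $|\sigma_1|$ near a single value by itself, and the cone is no longer needed.

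\begin{theorem}\label{th:ball}
Let $N\ge5$ and $p\ge400$, and let $\varphi$ be the normalized characteristic function of the unit ball. Then, on every nonempty bounded convex open set $\Omega\subset\R^N$, \eqref{eq:drop} holds for all $f$ in a dense $G_\delta$ subset of $W^{1,p}(\Omega)$. Hence for $p\ge400$, \eqref{eq:mono} holds for all radial, radially decreasing kernels if and only if $N\le4$.
\end{theorem}

\begin{proof}
We verify \eqref{eq:crit} for $\Sigma=S^{N-1}$ and $u(t)=t+\eta\cos(\kappa t)$ with $\eta$ small. Regard $X=|\sigma_1|$ as a random variable under the probability measure proportional to $|\sigma_1|^{p-2}d\sigma$. By \eqref{eq:taylor} it suffices to find $\kappa$ with
\begin{equation}\label{eq:goal}
\E\,G_N(\kappa X)>0 .
\end{equation}
Integration by parts in \eqref{eq:G} gives
\begin{equation}\label{eq:gamma}
G_N(y)=\int_0^1r^{N-3}\gamma(yr)\,dr,\qquad\gamma(s):=s\sin s-2(1-\cos s).
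\end{equation}
Let $y_0:=8\pi/3$. We first show that
\begin{equation}\label{eq:34}
(N-2)\,G_N(y_0)>\tfrac34\qquad\text{for all }N\ge5 .
\end{equation}
For $N=5$, formula \eqref{eq:G} yields
\[
G_5(y_0)=-\frac16+5\Big(\frac{\sqrt3}{2y_0}-\frac1{y_0^2}-\frac{\sqrt3}{y_0^3}\Big)>-\frac16+5\,(0.103-0.015-0.003)>\frac14 .
\]
On $[0,2\pi]$ we have $\gamma(s)=4\sin\frac s2\,(\frac s2\cos\frac s2-\sin\frac s2)\le0$. On $[2\pi,y_0]$ the function $\gamma$ is concave, because $\gamma''(s)=-s\sin s$. Moreover $\gamma(y_0)=\frac{\sqrt3}2y_0-3>\frac34$. So $\gamma(y_0r)-\frac34$ changes sign exactly once in $(0,1)$, from negative to positive, at a point $r_0$. It follows that
\[
\int_0^1r^{N-3}\big(\gamma(y_0r)-\tfrac34\big)dr\ge r_0^{N-5}\int_0^1r^2\big(\gamma(y_0r)-\tfrac34\big)dr=r_0^{N-5}\big(G_5(y_0)-\tfrac14\big)>0,
\]
which is \eqref{eq:34}.

Next we control the fluctuation of $X$, uniformly in $N$. The variable $X^2$ has the beta distribution with parameters $\frac{p-1}2$ and $\frac{N-1}2$. Hence $Y:=X^2/\E X^2$ satisfies $\E Y=1$ and
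\[
\E Y^2=1+\frac{2(N-1)}{(p-1)(p+N)}\le1+\frac2{p-1},\qquad
\E Y^{3/2}\le(\E Y\,\E Y^2)^{1/2}\le1+\frac1{p-1}.
\]
For $q=s^2$ with $s>0$ we compute
\[
\frac{d^2}{dq^2}\gamma(\sqrt q)=\frac1{4s}\Big(-\sin s+\int_0^1t\sin(st)\,dt\Big)\ge-\frac3{8\sqrt q}.
\]
So $q\mapsto\gamma(\sqrt q)+\frac12q^{3/2}$ is convex on $[0,\infty)$. By Jensen's inequality, for every $s\ge0$,
\[
\E\,\gamma(s\sqrt Y)\ge\gamma(s)-\frac{s^3}2\big(\E Y^{3/2}-1\big)\ge\gamma(s)-\frac{s^3}{2(p-1)} .
\]
Choose $\kappa:=y_0(\E X^2)^{-1/2}$, so that $\kappa X=y_0\sqrt Y$. By \eqref{eq:gamma}, \eqref{eq:34} and $y_0^3<590$,
\[
(N-2)\,\E\,G_N(\kappa X)\ge(N-2)\,G_N(y_0)-\frac{y_0^3}{2(p-1)}>\frac34-\frac{295}{399}>0 .
\]
This proves \eqref{eq:goal}. The assertions now follow from Lemma \ref{le:transfer} and Theorem \ref{th:pos}.
\end{proof}

The failure carries over to the denoising problem, so the range in Corollary \ref{co:min} is sharp as well.

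\begin{corollary}
Let $N$, $p$ and $\varphi$ be as in Theorem \ref{th:cone} or Theorem \ref{th:ball}, and let $\alpha>0$. For infinitely many $n\in\N$ there is a datum $\fd\in L^2(\Omega)$, depending on $n$, such that $E_{n+1}<E_n$.
\end{corollary}

\begin{proof}
The functional $H_n:=\frac12\|\cdot\|_2^2+\alpha\Reg{n}$ is proper, convex and lower semicontinuous on $L^2(\Omega)$. In terms of its convex conjugate, $E_n=\frac12\|\fd\|_2^2-H_n^*(\fd)$. Suppose that $E_n\le E_{n+1}$ for all data. Then $H_n^*\ge H_{n+1}^*$, and the Fenchel--Moreau theorem gives $H_n\le H_{n+1}$. Thus $\Reg{n}\le\Reg{n+1}$ on $L^2(\Omega)$ and, by truncation, on all measurable functions. By \eqref{eq:drop} this is false for infinitely many $n$.
\end{proof}

\end{document}
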